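# Two Masking Ratios Suffice: Optimal Masking Laws in Linear Mask-Based Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Kluger modeled mask-based pretraining by high-dimensional linear regression and proposed R²MAE, which draws the masking ratio uniformly from an interval. We ask which distribution of the ratio is best in their model, and how much it can gain. For standardized features with a general spectrum, we prove four results.

- Every distribution on three or more ratios is strictly beaten by one on two ratios, for all signals and noise levels at once.
- Every randomized ridgeless scheme is strictly beaten, in the same sense, by one fixed ratio with weight decay.
- Once weight decay is tuned, a uniform distribution improves on the best fixed ratio by a factor of at most 9.
- No such bound holds for two ratios: mixing a very low and a very high ratio can beat every tuned uniform distribution by an arbitrarily large factor.

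## 1 Introduction

The masking ratio is a central hyperparameter of mask-based pretraining. Dong, Wang and Kluger [1] showed that minimum-norm regression on masked covariates reproduces many of its observed effects. Their analysis led them to R²MAE, which samples the ratio from a uniform law. They attribute its gains to the learning of features at several scales, and their linear simulations show it slightly outperforming the best fixed ratio.

Once the ratio is random, the hyperparameter is a whole probability distribution. This raises two questions:

- (**Shape**) Should the law be spread over an interval? If not, how many ratios does it need?
- (**Value**) Can randomization achieve anything that a fixed ratio with ordinary regularization cannot?

One might expect that data with more scales need more ratios, and that the answers depend on the feature being predicted. We show that two ratios always suffice, through comparisons that hold for all target features simultaneously. Our contributions are:

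1. Every law with at least three support points is strictly dominated by a two-point law inside the same range (Theorem 1). In particular, no uniform law on an interval is optimal.
2. Every randomized ridgeless scheme is strictly dominated by an explicit fixed ratio with weight decay (Theorem 2).
3. Under any weight decay, a uniform law has at least one ninth of the variance of a fixed ratio with the same bias (Theorem 3).
4. The second ratio cannot be dropped. With or without weight decay, two ratios can beat all fixed ratios and all uniform laws by an unbounded factor (Theorem 4).

## 2 Related works

**High-dimensional theory of masked pretraining.** The work [1] computes the risk of a fixed ratio for isotropic and spiked covariances, and treats random ratios numerically. Wortsman et al. [2] analyze the predictor obtained by masking one coordinate at a time. Medina Moreira et al. [3] study repeated masks at a fixed ratio. Masking is known to act as a spectral regularizer [4], and deterministic equivalents are available for data augmentation [5] and data mixtures [6]. The risk formula we use is of the same standard type. Our contribution is the optimization over masking laws.

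**Choosing the law of the corruption level.** Huang and Mirzasoleiman [7] optimize the endpoints of a uniform masking law for the parity problem. The closest theorem we know is due to Ambrogioni et al. [8], for diffusion training with frozen features. By Carathéodory's theorem they obtain an atomic optimal schedule, with a bound on the number of atoms that is quadratic in the parameter dimension. In our model the dimension diverges and the number is exactly two.

On the empirical side, Park et al. [9] found that a uniform law on 5–50% performs about as well as a fixed 30%. A mixture of 5% and 50% did better than both. This agrees qualitatively with Theorems 3 and 4.

**Optimal design and regularization.** Replacing a design by a moment-matched one on few points is the de la Garza phenomenon [10, 11]. We borrow that idea for Theorem 1. The extra difficulty here is that the law also enters through a nonlinear fixed point. In ordinary regression, discarding data can help an interpolator [12], while tuned ridge regression can remove this effect [13]. Theorems 2 and 4(a) have a similar flavor.

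## 3 Comparing masking laws in the high-dimensional linear model

### 3.1 Reduced linear model with a random ratio

Let $x_1,\dots,x_n\sim N(0,\Sigma)$ be independent vectors in $\mathbb R^d$, and let $y_i=x_i^\top\beta+\epsilon_i$ with independent $\epsilon_i\sim N(0,\sigma^2)$.

A **scheme** is a pair $(\pi,\lambda)$. Here $\lambda\ge0$ is the weight decay, and $\pi$ is a probability measure with compact support in $[0,1)$ and mean $\bar p>0$. We write $q=1-p$, also with subscripts and bars. The symbol $E$ denotes integration over $p\sim\pi$.

As in [1], sample $i$ receives an independent ratio $p_i\sim\pi$. Its target and each of its covariates are then masked independently with probability $p_i$. Let $\tilde x_i$ be $x_i$ with masked entries set to zero. Only the set $I$ of samples whose target is masked enters the loss:
$$\hat\beta=\arg\min_\theta\ \frac1n\sum_{i\in I}(y_i-\tilde x_i^\top\theta)^2+\lambda\|\theta\|^2 .$$
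For $\lambda=0$ we take the limit $\lambda\downarrow0$, which is the estimator of [1]. The test risk on unmasked data is $\|\hat\beta-\beta\|_\Sigma^2$.

**Assumption 1.** As $n\to\infty$:

- $d/n\to\gamma\in[1,\infty)$.
- The eigenvalues $s_k$ of $\Sigma$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$, and $\max_j|\Sigma_{jj}-1|\to0$.
- $d^{-1}\sum_k\delta_{s_k}\Rightarrow H$ and $\sum_k\beta_k^2\delta_{s_k}\Rightarrow G$, where $\beta_k$ are the coordinates of $\beta$ in an eigenbasis and $G$ is finite.
- The limiting target variance $Y=\sigma^2+\int s\,dG$ is positive.

The diagonal condition says that the features are standardized, and it gives $\int s\,dH=1$. Up to scale, it covers isotropic, delocalized spiked and randomly rotated covariances, as used in [1]. We call $(G,\sigma^2)$ the **task**.

### 3.2 Every scheme has the bias of a fixed ratio

Define the column vectors $\phi(p)=(q^2,pq)$, $\psi(s)=(s,1)$ and $\iota=(1,0)$. Let $t=(t_1,t_2)$ and $A=(a,b)$ be the unique positive solution (Lemma 1) of
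$$A=E\Big[\frac{p\,\phi}{\tau}\Big],\qquad t=\gamma\int\psi\,Q\,dH,\qquad \tau(p)=\lambda+\phi(p)\cdot t,\qquad Q(s)=\frac1{1+as+b}.\tag{1}$$
Put $c=a+b$ and $g(s)=csQ(s)$. The limiting error of the predictor $g(\Sigma)\beta$ on inputs masked at ratio $p$ is the quadratic polynomial
$$e(p)=\sigma^2+\int\big[s(1-qg)^2+pq\,g^2\big]\,dG.\tag{2}$$
It is positive on $(0,1)$, and $e(1)=Y$. Finally, set
$$K=\gamma\int\psi\psi^\top Q^2dH,\quad M=E\Big[\frac{p\,\phi\phi^\top}{\tau^2}\Big],\quad f=E\Big[\frac{p\,\phi\,e}{\tau^2}\Big],\quad \Gamma=\sum_{k\ge0}(KM)^kK.$$

**Proposition 1 (Limiting risk).** *Under Assumption 1, $\|\hat\beta-\beta\|_\Sigma^2$ converges in probability to*
$$R(\pi,\lambda)=B+V,\qquad B=\int s(1-g)^2\,dG,\qquad V=f^\top\Gamma\iota .$$
*The same holds for its conditional expectation given the masked design, which is the risk used in [1].*

The proof is in Appendix A.2. We call $B$ the bias and $V$ the variance. This split differs from the conditional one in [1].

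All our comparisons rest on one observation. Say that $(\pi',\lambda')$ **matches** $(\pi,\lambda)$ if
$$\int\frac{p\,\phi}{\lambda'+\phi\cdot t}\,d\pi'=A .$$
By uniqueness in (1), matched schemes share $t,A,g,e,K$ and $B$. They differ only through $M$ and $f$, and $V$ is increasing in the entries of both.

In particular, define
$$p_*=\frac bc,\qquad \tau_*=\frac{p_*q_*}{c},\qquad \lambda_*=\tau_*-\phi(p_*)\cdot t.\tag{3}$$
Then $p_*\phi(p_*)/\tau_*=A$, and $\lambda_*\ge0$ by Lemma 2. So the fixed-ratio scheme $(\delta_{p_*},\lambda_*)$ matches $(\pi,\lambda)$, and it does not depend on the task. We denote its variance by $V_*$.

Thus randomizing the ratio creates no spectral filter $g$ that a fixed ratio with weight decay cannot produce. Any further benefit must come from the variance.

### 3.3 Two ratios suffice

**Theorem 1 (Two-point laws dominate).** *Let $\pi$ have at least three support points, and let $J$ be their convex hull.*

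*(a) There are a two-point law $\pi'$ on $J$ with the same mean and a constant $C_\pi>0$ such that, for every task,*
$$R(\pi',0)=R(\pi,0)-C_\pi Y .$$

*(b) For every $\lambda\ge0$ there are a two-point law $\pi'$ on $J$ and $\lambda'>\lambda$ such that $R(\pi',\lambda')<R(\pi,\lambda)$ for every task.*

*The new schemes and $C_\pi$ depend only on $\gamma$, $H$ and the original scheme.*

The proof, in Appendix A.3, constructs the two ratios as nodes of a Gaussian quadrature. For a spiked covariance, part (a) replaces the uniform law on $[\bar p-h,\bar p+h]$ by equal masses at $\bar p\pm h/\sqrt3$.

That particular gain is small for a narrow interval. The main use of the theorem is that the search over all laws reduces to two ratios and one mixing weight, however many scales the spectrum has. This remains true when the risk is averaged over tasks.

### 3.4 Weight decay dominates ridgeless randomization

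**Theorem 2 (Ridgeless schemes).** *Let $\lambda=0$ and suppose $\pi$ is not a point mass. Then $p_*>\bar p$ and $\lambda_*=q_*(p_*-\bar p)/c$. For every task,*
$$R(\delta_{p_*},\lambda_*)<R(\pi,0).$$

The proof is in Appendix A.4. The linear simulations in [1] compare R²MAE with ridgeless fixed ratios. Theorem 2 shows that, in the limit, any advantage in such a comparison is reversed once the fixed ratio may use weight decay. A single choice $(p_*,\lambda_*)$ is better for strong and weak features at once.

## 4 Two-ratio masking versus R²MAE

### 4.1 Uniform laws gain at most a constant factor

Theorem 2 leaves open whether randomization helps when it is combined with weight decay. For uniform laws, the possible gain is bounded.

**Theorem 3 (Uniform laws).** *If $\pi$ is uniform on an interval and $\lambda\ge0$, then $V_*\le9V$ for every task. Hence $R(\delta_{p_*},\lambda_*)\le9R(\pi,\lambda)$.*

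The proof is in Appendix A.5.

### 4.2 Two ratios can gain an unbounded factor

From here on, point masses count both as uniform laws and as two-point laws.

**Theorem 4 (Separations).**

*(a) Spiked model. Let $\gamma\ge3$ and $S=\sigma^2=\gamma^3$. Take $\beta=(1,\dots,1)/\sqrt d$ and $\Sigma=I_d+(S-1)\beta\beta^\top$.*

- *Every uniform law has $R(\pi,0)\ge\gamma/4$.*
- *Every law has $R(\pi,0)\ge1/2$, and some two-point law has $R(\pi,0)\le7$.*
- *The fixed ratio $1/2$ with suitable weight decay has risk $O(\gamma^{-2})$.*

*(b) Three-scale model. Let $N$ be large, $\gamma=N^2$, $\sigma^2=N$, $G=\delta_{N^5}$ and*
$$H=\tfrac13N^{-5}\delta_{N^5}+\tfrac13N^{-3}\delta_{N^3}+m_0\delta_{1/(3m_0)},$$
*where $m_0$ is the remaining mass.*

- *Every uniform law has $R(\pi,\lambda)\ge N/108$ for every $\lambda\ge0$.*
- *Some law on the two ratios $10N^{-2}$ and $1-10N^{-3}$, with suitable weight decay, has risk $O(1)$.*

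The proof is in Appendix A.6. Model (b) can be realized under Assumption 1, because every spectrum belongs to a symmetric matrix with constant diagonal (Schur–Horn).

The two gains have different sources. In (a), the second ratio discards samples, which strengthens the implicit regularization. In (b), lightly masked samples supply almost all of $a$, and nearly blank samples supply almost all of $b$. Weight decay keeps the estimator from interpolating the nearly blank samples. By Theorem 2 it is indispensable: in (b), every ridgeless scheme has risk at least of order $N$.

To summarize, fix $\gamma$, $H$ and a task. Let $R_{\rm all}$, $R_{\rm two}$, $R_{\rm unif}$ and $R_{\rm fix}$ be the infima of the risk over $\lambda\ge0$ and over all laws, two-point laws, uniform laws and point masses. A superscript $0$ restricts to $\lambda=0$.

**Corollary 1.** *We always have*
$$R_{\rm all}=R_{\rm two}\ \le\ R_{\rm unif}\ \le\ R_{\rm fix}\ \le\ R^0_{\rm all}=R^0_{\rm two}\ \le\ R^0_{\rm unif}.$$
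*The two sides of the second inequality differ by a factor of at most 9. For each of the other three inequalities, the factor can be arbitrarily large.*

## 5 Conclusions

In the linear model of [1], two masking ratios are always enough, and one is sometimes far from enough. Ridgeless randomization is dominated by weight decay, and uniform randomization stays within a constant factor of it. A two-point law combined with weight decay is subject to neither limit.

**Limitations.** The results are asymptotic. They assume Gaussian standardized features, one mask per sample, and ratios bounded away from 1. We do not claim that the constant 9 is sharp. The examples in Theorem 4 use extreme parameters, and we report no experiments on neural networks.

## A Additional theoretical results and proofs

Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\succeq$. We often use *association*: two nondecreasing functions of one random variable have nonnegative covariance.

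### A.1 Technical lemmas

**Lemma 1 (Fixed point).** *System (1) has a unique positive solution, which is continuous in $\lambda\ge0$. Moreover $t_1\le t_2$, $KA<t$, and $KM$ has spectral radius below 1.*

*Proof.* We use the argument of [14]. Eliminate $A$ and write (1) as $t=\Phi(t)$. The map $\Phi$ is nondecreasing, and $\Phi(kt)<k\Phi(t)$ for $k>1$. If two solutions had $k=\max_jt'_j/t_j>1$, then $t'\le\Phi(kt)<kt$, a contradiction. This proves uniqueness.

For $\lambda>0$, the iterates of $\Phi$ from $(\gamma,\gamma)$ decrease and stay above $\Phi(0)>0$, so they converge to a solution. Every solution satisfies
$$\gamma-t_2=A\cdot t=\bar p-\lambda E[p/\tau].\tag{4}$$
Hence $t_2\ge\gamma-\bar p>0$, while $t_1\ge s_-t_2$ and $t\le(\gamma,\gamma)$. Compactness and uniqueness give existence at $\lambda=0$ and continuity.

Since $Q$ decreases and $\int s\,dH=1$, association gives $t_1\le t_2$. Finally, $KA=t-\gamma\int\psi Q^2dH<t$ and $Mt\le A$. So $KMt<t$, which bounds the spectral radius. ∎

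Put $w(p)=pq/\tau(p)$. Then $c=E[w]$, and for every affine function $k$,
$$E[wk]=c\,k(p_*).\tag{5}$$
Let $E_w$ denote integration against the probability measure $w\,d\pi/c$, whose mean is $p_*$.

**Lemma 2 (Matched weight decay).** $\ \lambda_*/(p_*q_*)\ge\lambda E_w[1/(pq)]\ge0$.

*Proof.* We have $1/w=\lambda/(pq)+t_1q/p+t_2$ and $E_w[1/w]=\pi((0,1))/c\le1/c$. By (3), $1/c=\lambda_*/(p_*q_*)+t_1q_*/p_*+t_2$. Now apply Jensen's inequality to the convex function $q/p$. ∎

**Lemma 3 (Gaussian quadrature).** *Let $\nu$ be a finite measure on a bounded interval $J$, with at least three support points. There is a positive measure $\nu'$ on two points, interior to the convex hull of the support, that agrees with $\nu$ on polynomials of degree at most 3. If $F$ is $\nu$-integrable and $F^{(4)}>0$ on $J$, then $\int F\,d\nu'<\int F\,d\nu$.*

*Proof.* The first statement is classical [15]. Let $P$ be the cubic that agrees with $F$ and $F'$ at the nodes $p_1,p_2$. Hermite's remainder formula gives $F(p)-P(p)=F^{(4)}(\xi)(p-p_1)^2(p-p_2)^2/24$ for some $\xi\in J$. Hence $\int F\,d\nu'=\int P\,d\nu'=\int P\,d\nu<\int F\,d\nu$. ∎

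**Lemma 4 (Removing an atom at zero).** *Suppose $\pi(\{0\})>0$. For some $k>0$, the measure $\pi'=(1+k/\tau)\,\pi|_{(0,1)}$ is a probability measure, and $R(\pi',\lambda+k)<R(\pi,\lambda)$ for every task.*

*Proof.* Take $k=\pi(\{0\})/\int_{(0,1)}\tau^{-1}d\pi$. On $(0,1)$ we have $d\pi'/(\tau+k)=d\pi/\tau$, so the schemes match. The measure $d\pi/\tau^2$ that defines $M$ and $f$ is multiplied by $\tau/(\tau+k)<1$. ∎

### A.2 Proof of Proposition 1

Condition on the ratios and on $I$. Almost surely $n^{-1}\sum_{i\in I}\delta_{p_i}\Rightarrow p\,\pi(dp)$. Let $z_i\in\{0,1\}^d$ mark the visible covariates of sample $i$. Steps 1–3 treat $\lambda>0$ by the leave-one-out method (compare [16]).

**Step 1: a perturbed objective.** For small $|\eta|$, let
$$L_n(\eta)=\min_\theta\ \frac1n\sum_{i\in I}(y_i-\tilde x_i^\top\theta)^2+\lambda\|\theta\|^2+\lambda\eta\|\theta-\beta\|_\Sigma^2 .$$
Let $v_i=(\tilde x_i,y_i)$ and $C_i=\mathbb E\,v_iv_i^\top$. Let $\Lambda$ be the matrix of the quadratic form
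$$(\theta,r)\mapsto\lambda\|\theta\|^2+r^2+\lambda\eta\|\theta+r\beta\|^2_\Sigma,$$
which is uniformly positive definite. Minimizing with $r=-1$ gives
$$1+L_n(\eta)=1/W_{d+1,d+1},\qquad W=\Big(\Lambda+\frac1n\sum_{i\in I}v_iv_i^\top\Big)^{-1}.$$

**Step 2: the resolvent.** Given $z_i$, the vector $v_i$ is centered Gaussian with bounded covariance. So its one-dimensional marginals have bounded fourth moments. For a symmetric matrix $T$ of bounded norm, $v_i^\top Tv_i$ has conditional variance $O(n)$.

Its conditional mean is $z^\top T'z$, where $z=(z_i,1)$ and $T'$ is the Hadamard product of $T$ with $\operatorname{Cov}(x_i,y_i)$, the joint covariance matrix. The norm of $T'$ is bounded, because the operator norm is submultiplicative under Hadamard products. Flipping the $j$-th mask bit changes $z^\top T'z$ by at most $2|(T'z)_j|+|T'_{jj}|$. The Efron–Stein inequality therefore gives $\operatorname{Var}(v_i^\top Tv_i)=O(n)$.

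Let $W_i$ omit sample $i$, and let $\omega_i=v_i^\top W_iv_i/n$. Then
$$Wv_i=\frac{W_iv_i}{1+\omega_i},\qquad W_i-W=\frac{W_iv_iv_i^\top W_i}{n(1+\omega_i)} .$$
The difference $W_i-W$ has rank one and bounded norm. Its bilinear form on fixed unit vectors is $O(1/n)$ in $L^2$. By Efron–Stein, $W_{d+1,d+1}$ and $\operatorname{Tr}(C_iW)/n$ have variance $O(1/n)$. Consequently,
$$\frac1{1+\omega_i}=\kappa_i+O_{L^2}(n^{-1/2}),\qquad \kappa_i=\frac1{1+\mathbb E\operatorname{Tr}(C_iW)/n}.$$

Set $\bar W=(\Lambda+n^{-1}\sum_{I}\kappa_iC_i)^{-1}$. For unit vectors $u,u'$, Hölder's inequality and the independence of $v_i$ and $W_i$ give
$$\mathbb E[u^\top Wv_iv_i^\top\bar Wu']=\kappa_i\mathbb E[u^\top W_iC_i\bar Wu']+O(n^{-1/2})=\kappa_i\mathbb E[u^\top WC_i\bar Wu']+O(n^{-1/2}).$$
Since $\bar W-W=n^{-1}\sum_IW(v_iv_i^\top-\kappa_iC_i)\bar W$, we obtain $\|\mathbb EW-\bar W\|=O(n^{-1/2})$.

**Step 3: the limit.** The upper-left $d\times d$ block of $C_i$ is
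$$q_i^2\Sigma+p_iq_i\operatorname{diag}\Sigma=q_i^2\Sigma+p_iq_iI_d+o(1).$$
Bounded terms of finite rank do not affect normalized traces. Let $W^\circ$ be the upper-left block of $W$, and put $t^{(n)}=(\lambda/n)\,\mathbb E(\operatorname{Tr}\Sigma W^\circ,\operatorname{Tr}W^\circ)$. Then $\kappa_i=\lambda/(\lambda+\phi(p_i)\cdot t^{(n)})+o(1)$ uniformly in $i$.

By Step 2, every limit point of $t^{(n)}$ solves (1) with $Q$ replaced by $1/(1+\eta s+as+b)$. The uniqueness argument of Lemma 1 applies unchanged. Call the solution $t(\eta)$.

Now $1/\bar W_{d+1,d+1}-1$ is the minimum in Step 1 with each squared residual replaced by $\kappa_i$ times its expectation. Up to $o(1)$, this problem separates in the eigenbasis of $\Sigma$. So $L_n(\eta)\to\lambda L(\eta)$ in probability, where
$$L(\eta)=\min_{h}\ \int\big[h^2+\eta s(1-h)^2\big]dG+E\Big[\frac{p\,e_h(p)}{\lambda+\phi\cdot t(\eta)}\Big].$$
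Here $h$ ranges over functions of $s$, and $e_h$ is (2) with $h$ in place of $g$. The minimization is pointwise and quadratic. At $\eta=0$ its solution is $h=g$.

The Jacobian of $\Phi$ at $t$ is $KM$. By the implicit function theorem, $\chi=-t'(0)$ exists and satisfies $\chi=K(\iota+M\chi)$, so $\chi=\Gamma\iota$. Differentiating at the minimizer gives $L'(0)=B+f\cdot\chi=B+V$.

Finally, $L_n(\eta)\le L_n(0)+\lambda\eta\|\hat\beta-\beta\|^2_\Sigma$ for both signs of $\eta$. Letting $n\to\infty$ and then $\eta\to0$ from each side proves the claim for $\lambda>0$.

**Step 4: the ridgeless case.** Let $U$ be the $m\times d$ matrix with rows $\tilde x_i$, $i\in I$, so that $m/d\to\bar p/\gamma<1$. We show that $\sigma_{\min}(U)\ge c_0\sqrt d$ with probability tending to one, by the net argument of [17].

Given the masks, each bilinear form of $U$ on unit vectors is centered Gaussian with variance at most $s_+$. A net then gives $\|U\|\le C\sqrt d$ with probability tending to one.

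Fix a unit vector $u\in\mathbb R^m$. The variables $o_j=\sum_iu_i^2z_{ij}\in[0,1]$ are i.i.d., with mean at least $q_0=1-\max\operatorname{supp}\pi>0$. Split each $x_i$ into independent $N(0,s_-I_d)$ and $N(0,\Sigma-s_-I_d)$ parts. Given the masks and the second parts, the coordinates of $U^\top u$ are independent Gaussians with variances $s_-o_j$. Markov's inequality for $\exp(-\|U^\top u\|^2/\varepsilon^2)$ yields, for all $k,\varepsilon>0$,
$$\mathbb P\big(\|U^\top u\|\le k\varepsilon\sqrt d\big)\le\Big[\exp(k^2)\,\mathbb E(1+2s_-o_1/\varepsilon^2)^{-1/2}\Big]^d.\tag{6}$$

With $\varepsilon=1$ and a small fixed $k$, this is at most $\exp(-kd)$ for every $u$. The unit vectors within distance $r$ of an $rm$-sparse vector have a $4r$-net of size at most $(9/r^2)^{rm}$. For a small fixed $r$, a union bound gives $\|U^\top u\|\ge k\sqrt d/2$ on that set.

For any other unit $u$, delete its $\lfloor rm\rfloor$ largest coordinates. The rest have squared norm above $r^2$ and satisfy $u_i^2\le1/(rm)$. By Chebyshev's inequality, $o_1\ge q_0r^2/2$ with probability $1-O(1/m)$. So for $k=1$, fixed $\varepsilon$ and large $d$, the bound (6) is at most $(C'\varepsilon)^d$, with $C'$ independent of $\varepsilon$. These vectors have an $\varepsilon/(2C)$-net of size at most $(C''/\varepsilon)^m$. Since $\lim m/d<1$, the union bound succeeds for small $\varepsilon$.

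On the event $\sigma_{\min}(U)\ge c_0\sqrt d$, we have $\|\hat\beta_\lambda-\hat\beta_0\|=O(\lambda\|y\|/\sqrt n)$. Continuity of $R(\pi,\cdot)$ at zero now gives the ridgeless limit.

On this event, or always if $\lambda>0$, the risk is $O(1+\|y\|^2/n)$, which is uniformly integrable. The event depends only on $U$, so the conditional expectation has the same limit. ∎

### A.3 Proof of Theorem 1

**(a)** For $\lambda=0$ we have $\tau=q\ell$, where $\ell(p)=t_1q+t_2p>0$. Put $d\nu=d\pi/\ell^2$ and $\rho(p)=(q,p)$. Then
$$1=\int\ell^2d\nu,\quad\bar p=\int p\ell^2d\nu,\quad A=\int p\ell\rho\,d\nu,\quad M=\int p\rho\rho^\top d\nu,\quad f_1=\int pe\,d\nu .$$
All these integrands have degree at most 3. The remaining quantity is $f_2=\int p^2e/q\,d\nu$. Since $e(1)=Y$, its integrand is $Y/q$ plus a polynomial of degree at most 3.

Take $\nu'$ from Lemma 3 and set $\pi'=\ell^2\nu'$. This is a probability measure with mean $\bar p$. The scheme $(\pi',0)$ matches $(\pi,0)$ and has the same $M$ and $f_1$. Hence
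$$R(\pi,0)-R(\pi',0)=Y\,(\Gamma\iota)_2\Big(\int\frac{d\nu}q-\int\frac{d\nu'}q\Big).$$
The coefficient of $Y$ does not depend on the task, and it is positive by Lemma 3.

**(b)** Now put $d\nu=pq\,\tau^{-2}d\pi$ on $(0,1)$. Then
$$A=\int\tau\rho\,d\nu,\qquad M=\int q\rho\rho^\top d\nu,\qquad f=\int e\rho\,d\nu,$$
again with integrands of degree at most 3. Also $\pi((0,1))=\int F\,d\nu$, where
$$F=\frac{\tau^2}{pq}=\frac{(\lambda+t_1)^2}p+\frac{\lambda^2}q+(\text{a polynomial of degree at most }2).$$
Thus $F^{(4)}>0$ on $(0,1)$.

If $\nu$ has at least three support points, take $\nu'$ from Lemma 3. Otherwise $\pi$ consists of an atom at zero and two other atoms, and we take $\nu'=\nu$. In both cases $F\nu'$ has mass below 1. Placing the missing mass at zero gives a matched scheme with the same $\lambda$, $M$ and $f$, and hence the same risk. Lemma 4 removes the atom at zero and strictly lowers the risk. ∎

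### A.4 Proof of Theorem 2

Keep $\tau=q\ell$. The function $w=p/\ell$ is strictly increasing, so $p_*>\bar p$. By (5), $c\,\ell(p_*)=\bar p$, which gives the formula for $\lambda_*$. A star marks quantities of the matched fixed scheme. It remains to show $V>V_*$.

**Step 1: an exact comparison.** For polynomials $P,P'$, define the symmetric bilinear form
$$\Delta(P,P')=E\Big[\frac{pPP'}{\tau^2}\Big]-\frac{p_*P(p_*)P'(p_*)}{\tau_*^2}.$$
Let $\chi=\Gamma\iota$ and $\zeta=\Gamma_*f_*$. Then $V=f\cdot\chi$, and $V_*=\iota\cdot\zeta$ because $\Gamma_*$ is symmetric. Also
$$\chi=K(\iota+M\chi),\qquad\zeta=K(f_*+M_*\zeta).$$
Symmetry of $K$ gives $(f_*+M_*\zeta)\cdot\chi=(\iota+M\chi)\cdot\zeta$. Therefore
$$V-V_*=(f-f_*)\cdot\chi+\zeta^\top(M-M_*)\chi=\Delta(e+\phi\cdot\zeta,\ \phi\cdot\chi).\tag{7}$$

**Step 2: two cones.** In $\mathbb R^2$, let
$$\mathcal C=\{u\ge0:t_1u_2\le t_2u_1\},\qquad\mathcal D=\{u\ge0:au_2\le bu_1\}.$$
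A vector $u$ lies in $\mathcal C$ exactly when $\phi\cdot u$ is a nonnegative combination of $\tau$ and $q^2$.

First, $K\mathcal D\subset\mathcal C$. For $u\in\mathcal D$, the function $(u_1s+u_2)Q(s)$ is nondecreasing. The increasing function $t_2s-t_1$ integrates to zero against $Q\,dH$. By association,
$$t_2(Ku)_1-t_1(Ku)_2=\gamma\int(t_2s-t_1)(u_1s+u_2)Q^2dH\ge0 .$$

Second, $M\mathcal C\subset\mathcal D$. For $u\in\mathcal C$, the function $\phi\cdot u/\tau$ is nonincreasing in $p$, because $q/\ell$ is. By association under $E_w$,
$$b(Mu)_1-a(Mu)_2=c\,E\big[w\,(p_*-p)\,\phi\cdot u/\tau\big]\ge0 .$$

Since $\iota\in\mathcal D$, the series for $\Gamma$ gives $\chi\in\mathcal C$. Since $f_*+M_*\zeta$ is a positive multiple of $A\in\mathcal D$, we also have $\zeta\in\mathcal C$.

The coefficient of $\tau$ in $\phi\cdot\chi$ is $\chi_2/t_2>0$. By (7), it suffices to prove
$$\Delta(e+\phi\cdot\zeta,\tau)>0,\qquad\Delta(\tau,q^2)\ge0,\qquad\Delta(q^2,q^2)\ge0,\qquad\Delta(e,q^2)\ge0.\tag{8}$$

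**Step 3: the first three inequalities.** Let $P$ have degree at most 2, with $P(1)\ge0$ and $P(p_*)>0$. Then $P/q$ is convex on $[0,1)$. Jensen's inequality under $E_w$ gives
$$\Delta(P,\tau)=E\Big[\frac{wP}q\Big]-c\,\frac{\bar p}{p_*}\frac{P(p_*)}{q_*}\ \ge\ c\Big(1-\frac{\bar p}{p_*}\Big)\frac{P(p_*)}{q_*}>0 .$$
Taking $P=e+\phi\cdot\zeta$ and $P=q^2$ proves the first two inequalities in (8).

Next,
$$\Delta(P,q^2)=E[pP/\ell^2]-c^2P(p_*)/p_*.$$
For affine $k$, (5) and Cauchy–Schwarz give $c^2k(p_*)^2\le\bar p\,E[pk^2/\ell^2]$. As $\bar p<p_*$,
$$\Delta(k^2,q^2)\ge0.\tag{9}$$
The case $k=q$ is the third inequality.

**Step 4: the error polynomial.** The term $\sigma^2$ in (2) is covered by (9). Fix $s$ and write $g=g(s)$. It remains to treat $(1-qg)^2+pq\,g^2/s$.

We have $q_*g=asQ\in(0,1)$ and
$$p_*g/s=bQ<(1+b)Q=1-q_*g.$$
Define $r>0$ by $r^2=(1-q_*g)/p_*$, so that $g/s<r^2$. Our polynomial is then a convex combination of $(1-qg)^2$ and
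$$\bar e(p)=(1-qg)^2+pq\,g\,r^2 .$$
The first is covered by (9). For the second, note that $\bar e(p_*)=p_*r^2$, and put $k(p)=1+(r-1)q/q_*$. Then
$$\bar e(p)-p\,k(p)^2=\frac{(r-1)^2}{q_*^2}\,q\,(p_*-p)\big((r+1)^2p_*-p\big).$$
Indeed, both sides have degree at most 3 and the same coefficient of $p^3$. Both vanish at $p=1$ and at $p=p_*$. Both equal $(1-g)^2$ at $p=0$, because $r^2-1=q_*(1-g)/p_*$.

Multiplying by $p/\ell^2$ and integrating gives
$$E\Big[\frac{p\bar e}{\ell^2}\Big]=E[w^2k^2]+\frac{(r-1)^2}{q_*^2}E\big[w\,(p_*-p)\,j(p)\big],\qquad j(p)=\frac q\ell\big((r+1)^2p_*-p\big).$$
The factor $q/\ell$ is positive and decreasing. The other factor of $j$ is decreasing and is positive at $p_*$. So $j(p)-j(p_*)$ has the sign of $p_*-p$. Since $E[w(p_*-p)]=0$, the last expectation is nonnegative.

Finally, $E[w^2k^2]\ge(E[wk])^2=c^2r^2=c^2\bar e(p_*)/p_*$. Hence $\Delta(\bar e,q^2)\ge0$, which completes (8). ∎

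### A.5 Proof of Theorem 3

Let $\pi$ be uniform on $[p_-,p_+]$. Its variance is at most $\min(\bar p,\bar q)^2/3$.

**Step 1: locating $p_*$.** The function $w/q=(\lambda/p+t_1q^2/p+t_2q)^{-1}$ is increasing. The function $w/p=(\lambda/q+t_1q+t_2p)^{-1}$ is nonincreasing, because $t_1\le t_2$. Association under $q\,d\pi$ and under $p\,d\pi$ gives $E[pq]/\bar q\le p_*\le E[p^2]/\bar p$. Hence
$$\tfrac23\bar p\le p_*\le\tfrac43\bar p,\qquad q_*\ge\tfrac23\bar q.\tag{10}$$

**Step 2: entrywise bounds.** For affine $k$, (5), Cauchy–Schwarz and (10) give
$$E\Big[\frac{w^2k^2}p\Big]\ge\frac23\,\frac{c^2k(p_*)^2}{p_*},\qquad E\Big[\frac{w^2k^2}q\Big]\ge\frac23\,\frac{c^2k(p_*)^2}{q_*}.$$
The entries of $M$ are $E[w^2q^2/p]$, $E[w^2q]$ and $E[w^2p]$. Those of $f$ are $E[w^2e/p]$ and $E[w^2e/q]$. By (2), each is a nonnegative mixture of the expressions just bounded, using $q=q^2/q$ and $p=p^2/p$. Therefore
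$$M\ge\tfrac23M_*=\frac{2AA^\top}{3p_*},\qquad f\ge\tfrac23f_*=\frac{2e(p_*)}{3\tau_*}A.\tag{11}$$

**Step 3: the geometric series.** Let $D=A^\top KA$. By Lemma 1 and (4), applied to both schemes, $D<A\cdot t\le\min(\bar p,p_*)$. Summing the series for the fixed scheme gives
$$V_*=\frac{e(p_*)}{\tau_*}\,A^\top K\iota\ \frac{p_*}{p_*-D}.\tag{12}$$

Let $X=E_w[1/q]$. By (4), Lemma 2 and Jensen's inequality for $1/p$,
$$\bar p-A\cdot t=\lambda cX,\qquad p_*-A\cdot t=\lambda_*c/q_*\ge\lambda c\,(1+p_*X).$$
Since $1/X\ge1-p_+$ and $p_*\ge p_+/3$, we have $1+p_*X\ge X/3$. It follows that $\bar p-D\le3(p_*-D)$.

Cauchy–Schwarz gives $M\succeq AA^\top/\bar p$. The matrix $\Gamma=K^{1/2}(I_2-K^{1/2}MK^{1/2})^{-1}K^{1/2}$ is monotone in $M$ for this order. With (10),
$$A^\top\Gamma A\ge\frac{\bar pD}{\bar p-D}\ge\frac{p_*D}{4(p_*-D)} .$$
Now $\Gamma=K+\Gamma MK$ and (11) give
$$A^\top\Gamma\iota\ge A^\top K\iota\Big(1+\frac{2A^\top\Gamma A}{3p_*}\Big)\ge\frac16\,A^\top K\iota\ \frac{p_*}{p_*-D}.$$
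By (11) and (12), $V\ge\frac23\cdot\frac16V_*=V_*/9$. ∎

### A.6 Proof of Theorem 4

**(a)** Here $H=\delta_1$ and $G=\delta_S$. For $\lambda=0$, (4) gives $t_1=t_2=\gamma-\bar p$. Substituting in Proposition 1, with $g=g(S)$,
$$R(\pi,0)=S(1-g)^2+\frac{E[pe/q]}{\gamma-\bar p},\qquad g=\frac{S\bar p}{\gamma+(S-1)E[pq]}.\tag{13}$$
For $S=1$ and a point mass, this reduces to the overparametrized formula in Theorem 1 of [1].

*Lower bounds.* Since $e\ge S$, we have $V\ge S\bar p/\gamma\ge g$. So every law has $R(\pi,0)\ge S(1-g)^2+g\ge1/2$.

Now let $\pi$ be uniform. If $\bar p\ge1/(2\gamma)$, then $V\ge\gamma/2$. Otherwise $E[p^2]\le\frac43\bar p^2\le1/(3\gamma^2)$, and
$$1-g=\frac{\gamma-\bar p-(S-1)E[p^2]}{\gamma+(S-1)E[pq]}\ge\frac{\gamma/2}{\gamma^2}.$$
In that case $B\ge\gamma/4$.

*Two ratios.* Put mass $m=4\gamma/(S+1)<1$ at $1/2$ and the rest at $0$. Then $g=1$ and $e(1/2)\le\frac54(S+1)$. So $R\le5\gamma/(\gamma-\frac12)<7$. By continuity of (13), the atom at zero may also be moved to a small positive ratio.

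*Weight decay.* Set $a=b=1/(S-1)$, so that $g=1$, and define $t\le(\gamma,\gamma)$ by the second equation in (1). The first equation holds for $\pi=\delta_{1/2}$ and $\lambda=(S-1)/8-t_1/2>0$. In (12), we have $e(1/2)/\tau(1/2)=O(1)$, $A^\top K\iota\le2\gamma/(S-1)$ and $D\le4\gamma/(S-1)^2$. Hence $R=O(\gamma^{-2})$.

**(b)** Write $S=N^5$, $\varepsilon=1/N$ and $g=g(S)$.

*Lower bound.* Consider a fixed ratio $p$ with any $\lambda\ge0$. Put $u=1-qg=(1+b)Q(S)\in(0,1)$ and $\bar u=u+\varepsilon^2$. Then
$$e(p)\ge S(\varepsilon^4+u^2)\ge S\bar u^2/2 .$$
The two large eigenvalues of $H$ give
$$a^2K_{11}\ge\frac13\Big[\varepsilon^3(1-u)^2+\varepsilon\Big(\frac{\varepsilon^2(1-u)}{u+\varepsilon^2(1-u)}\Big)^2\Big]\ge\frac{q^2g^2}3\Big(\varepsilon^3+\frac{\varepsilon^5}{\bar u^2}\Big).$$

Suppose $B=S(1-g)^2\le N$. Then $|1-g|\le\varepsilon^2$, so $g\ge1/2$ and $p=u+q(g-1)\le\bar u$. Since $f_1=a^2e(p)/(pq^2)$,
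$$V\ge f_1K_{11}\ge\frac S{24}\Big(\varepsilon^3\bar u+\frac{\varepsilon^5}{\bar u}\Big)\ge\frac{S\varepsilon^4}{12}=\frac N{12}.$$
So every fixed ratio has risk at least $N/12$. By Theorem 3, every uniform law has risk at least $N/108$.

*Upper bound.* Set $a=N^{-4}$, $b=1/(S-1)$ and $\lambda=N^2$, and define $t$ by the second equation in (1). Then $g=1$, so $B=0$. Also $t\le(N^2,N^2)$, so $N^2\le\tau\le2N^2$.

Let $p_1=10N^{-2}$ and $p_2=1-10N^{-3}$. For large $N$ we have $p_1<b/c<p_2$. So there are $\omega_1,\omega_2>0$ with $\sum_j\omega_j(q_j,p_j)=(a,b)$. They satisfy $\omega_1\le a/q_1$ and $\omega_2\le b/p_2$.

Give $p_j$ the mass $\omega_j\tau(p_j)/(p_jq_j)$, which is at most $1/5+o(1)$. Put the remaining mass at zero. Then (1) holds.

Since $e(p)=N+Sp^2+pq$, we have $e(p_1)=O(N)$ and $e(p_2)=O(N^5)$. With $\rho_j=(q_j,p_j)$, the following bounds hold entrywise up to absolute constants:
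$$f=\sum_j\frac{\omega_je(p_j)}{\tau(p_j)}\rho_j\lesssim\begin{pmatrix}N^{-5}\\N^{-2}\end{pmatrix},\qquad M=\sum_j\frac{\omega_jq_j}{\tau(p_j)}\rho_j\rho_j^\top\lesssim\begin{pmatrix}N^{-6}&N^{-8}\\N^{-8}&N^{-10}\end{pmatrix}.$$
Using $SQ(S)\le1/a$ at the top eigenvalue and $Q\le1$ elsewhere gives $K_{11}\lesssim N^5$. The bound $Q\le1$ also gives $K_{12},K_{22}\le N^2$.

Let $\bar\chi=(N^5,N^2)$. Then $K\iota\lesssim\bar\chi$ and $KM\bar\chi\lesssim\bar\chi/N$. For large $N$, summing the series gives $\Gamma\iota\lesssim\bar\chi$, so $V\lesssim f\cdot\bar\chi\lesssim1$. Lemma 4 removes the atom at zero, keeps the two ratios, and lowers the risk further. ∎
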